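\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{lem}[prop]{Lemma}
\theoremstyle{definition}
\newtheorem{prob}[prop]{Problem}

\title{Convergence rates for ordinal embedding in normed spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how the worst-case convergence rate of ordinal embedding depends on the norm. In the Euclidean norm, the triplet comparisons of an $\alpha$-dense subset of $[0,1]^d$ can leave an error of order $\alpha^2$, however large $d$ is. We show that this is an arithmetic accident: for $d\geq 17$, after an arbitrarily small random perturbation of the norm, every $\alpha$-dense set is determined to within $O(\alpha^{d-10})$. No norm does better than $\alpha^{d+1}$, so the best possible exponent is $d+O(1)$.
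\end{abstract}

\section{Introduction}

In {\em ordinal embedding}, or {\em non-metric multidimensional scaling}, one tries to recover points $x_1,\ldots,x_n$ of a metric space from their {\em triplet comparisons}. For each $i,j,k$ we learn whether $x_i$ is nearer to $x_j$ than to $x_k$, and we learn nothing else. When the comparisons record human judgments, the metric space is a modeling choice. Error bounds have been sought in Euclidean space, but other norms have been in use since the work of Kruskal \cite{Kr}.

Ellenberg and Jain \cite{EJ} found the exponent of the worst-case error on an interval, drawing their extremal examples from additive number theory. They asked whether the rate improves with the dimension. There is reason to hope so: a set with no holes of radius $\alpha$ in $[0,1]^d$ has at least on the order of $\alpha^{-d}$ points, and each point ranks its distances to all the others. But a line has only one norm up to scale, and $\R^d$ has many. So there are really two questions.
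\begin{itemize}
\item How does the convergence rate depend on the dimension?
\item How does it depend on the norm?
\end{itemize}
The second question does not seem to have been asked. We will see that it governs the answer to the first.

Let $N$ be a norm on $\R^d$, let $|\cdot|$ be the Euclidean norm, and put $\Omega=[0,1]^d$. Two $n$-tuples $x,y$ in $\R^d$ are {\em weakly isotonic} for $N$ if, for all $i,j,k$,
\[
N(x_i-x_j)<N(x_i-x_k)\iff N(y_i-y_j)<N(y_i-y_k).
\]
A {\em similarity} is a bijection of $\R^d$ which multiplies all $N$-distances by one positive scalar. Similarities are affine, by the Mazur--Ulam theorem, and triplet comparisons cannot detect them. We call $x\subset\Omega$ {\em $\alpha$-dense} if its Euclidean Hausdorff distance from $\Omega$ is at most $\alpha$, and we write $d_\infty(x,y)=\max_i|x_i-y_i|$. The worst-case error is
\[
E_N(\alpha)=\sup_{x,y}\ \inf_A\ d_\infty(x,Ay),
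\]
where $x$ is finite and $\alpha$-dense, $y$ is weakly isotonic to $x$, and $A$ is a similarity.

Our main result is that there are norms whose rate improves linearly with $d$.

\begin{prop}\label{pr:main}
Let $d\geq17$. Every norm on $\R^d$ can be approximated arbitrarily well by norms $N$ such that $E_N(\alpha)=O(\alpha^{d-10})$.
\end{prop}

For the Euclidean norm, Kleindessner and von Luxburg \cite{KvL} proved that the error tends to $0$ when all pairs of distances are compared. Arias-Castro \cite{AC} extended this to triplets, proved the rate $O(\alpha)$ when all pairs of distances are compared, and stated the rate $O(\alpha^{1/2})$ for triplets. The rate found in \cite{EJ} for $d=1$ is $\alpha^{1+o(1)}$. Later uniqueness theorems treat unfolding \cite{ABK} and the sphere \cite{CA}. We know of no published worst-case upper bound with exponent greater than $1$, for any norm.

Our next result says that the exponent in Proposition~\ref{pr:main} is optimal up to an additive constant.

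\begin{prop}\label{pr:every}
For every norm $N$ on $\R^d$ there is a $c>0$ such that $E_N(\alpha)\geq c\alpha^{d+1}$ for all small $\alpha$.
\end{prop}

The familiar norms are very far from this optimum.

\begin{prop}\label{pr:grid}
If $N$ is the $\ell^p$ norm on $\R^d$, with $p$ a positive integer, then $E_N(\alpha)\geq c\alpha^p$ for some $c>0$ and all small $\alpha$. If the unit ball of $N$ is a rational polytope, then $E_N(\alpha)\geq c\alpha$.
\end{prop}

The Euclidean lower bound given in \cite{EJ} for general $d$ is $\alpha^{2d+\eps}$. Proposition~\ref{pr:grid} replaces it by $\alpha^2$, so the Euclidean exponent stays bounded as $d$ grows. The proof is easy. It rests on the observation of Erd\H{o}s \cite{Er} that a grid has few distances, because their squares are integers. Proposition~\ref{pr:main} shows that a small change in the norm removes this obstruction, for all point sets at once. For a well-spread set of $n\asymp\alpha^{-d}$ points, the Euclidean error can be as large as $n^{-2/d}$, while the error in the perturbed norm is always $O(n^{-1+10/d})$. Note also that rational polytopes are dense among unit balls, so the slow and the fast behavior both occur near every norm.

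That other norms can be better behaved than the Euclidean one is known in combinatorial geometry. Matou\v{s}ek \cite{Ma} showed that a Baire-typical planar norm has few unit distances. Alon, Buci\'c and Sauermann \cite{ABS} sharpened this in all dimensions, and showed that in a typical norm any $n$ points have $(1-o(1))n$ distinct distances. Hofmann and Iosevich \cite{HI} studied Falconer's distance problem for random metrics in the plane. The results on typical norms bound the number of exact coincidences among distances from above. We need to prove that approximate coincidences {\em exist}.

The geometric reason is as follows. A point $x_i$ cannot move across any sphere which is centered at a second point of $x$ and passes through a third. We want such spheres to pass very close to $x_i$, on both sides and in many directions. In other words, $x_i$ should be a base vertex of many nearly isosceles triangles. The difficulty is that $x$ is chosen after the norm, and that it may have very few distinct difference vectors. We use the fact that the two legs of an isosceles triangle point in different directions, so that a random norm perturbs them independently. The randomness along one leg shows that few spheres stay away from $x$. The randomness along the other shows that the spheres through $x_i$ are usually not among these few.

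Sections 2 and 3 contain the proofs, and Section 4 describes what remains open.

\section{Upper bounds: proof of Proposition~\ref{pr:main}}

Throughout this section $d\geq17$. We write $X\ll Y$ for $X=O(Y)$, and $\angle(v,w)\in[0,\pi/2]$ for the angle between the {\em lines} spanned by $v$ and $w$.

Call a norm {\em curved} if it is $C^2$ away from the origin and its Hessian at each $v\neq0$ is positive definite on $v^\perp$. Curved norms are strictly convex. They are dense among all norms: average smoothly over rotations near the identity, and add a small multiple of $|\cdot|$. Fix a curved norm $N_0$. We perturb it at a sequence of {\em levels} $j$, with angular scales and amplitudes
\[
\kappa_j=2^{-j^2},\qquad a_j=\kappa_j^2/j^2 .
\]
Let $\Theta_j$ be a maximal set of unit vectors at pairwise angles at least $\kappa_j$. We regard the $\Theta_j$ as disjoint index sets. To each $\theta\in\Theta_j$ attach three objects:
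\begin{itemize}
\item a smooth odd function $\chi_\theta:\R^d\setminus\{0\}\to[-1,1]$, homogeneous of degree $0$, which equals the sign of $\theta\cdot v$ when $\angle(v,\theta)\leq2\kappa_j$, vanishes when $\angle(v,\theta)\geq3\kappa_j$, and has first and second derivatives $O(\kappa_j^{-1})$ and $O(\kappa_j^{-2})$ on the unit sphere;
\item the linear map $T_\theta$ which fixes $\theta$ and multiplies $\theta^\perp$ by $1/\kappa_j$;
\item a uniformly random point $\omega_\theta$ of the Euclidean unit ball, all of these being independent.
\end{itemize}
Set
\[
\psi_j(v)=a_j\sum_{\theta\in\Theta_j}\chi_\theta(v)\,(\omega_\theta\cdot T_\theta v),\qquad
N_J=N_0+\sum_{j_0\leq j\leq J}\psi_j,\qquad N=N_\infty .
\]
At each $v$ only $O(1)$ terms of $\psi_j$ are nonzero, and for those terms $|v|\leq|T_\theta v|\leq4|v|$. The function $\psi_j$ is even and homogeneous of degree $1$, and its $C^2$ norm on the unit sphere is $O(a_j\kappa_j^{-2})=O(j^{-2})$. So if $j_0$ is large, then for every outcome all the $N_J$ are curved norms, as close to $N_0$ as we like. In particular they are uniformly Lipschitz. Fix such a $j_0$. Proposition~\ref{pr:main} follows from this more precise statement.

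\begin{prop}\label{pr:precise}
Almost surely, $E_N(\alpha)=O(\alpha^{d-10})$.
\end{prop}

\subsection*{A single level}

Call two closed balls $U,V\subset\R^d$ {\em admissible} if every vector of $U$ is linearly independent of every vector of $U-V$. Fix such a pair. We study triangles with apex $q\in U$ and base vertices $0$ and $b\in V$. The goal is to turn many triangles which are isosceles to precision about $\kappa_j^2$ into one which is isosceles to precision $\kappa_j^{d-9.8}$.

Fix a large $j$, and a $J$ with $j<J\leq\infty$, where $\infty-1=\infty$. Write $\kappa=\kappa_j$ and $a=a_j$, and put
\[
\tau=\frac aj,\quad \delta=\kappa^{d-9.8},\quad k=\lceil\kappa^{6.6-d}\rceil,\quad
D=\Big\lceil\frac{\kappa^3k}{4}\Big\rceil,\quad m=\Big\lfloor\frac{a_{j+1}}{j^4\delta}\Big\rfloor,\quad L=\lceil\kappa^{-5.2}\rceil .
\]
We restore the subscript $j$ on these when necessary. We write $X\lessapprox Y$ for $X\leq\kappa^{-o(1)}Y$ as $j\to\infty$, and $X\approx Y$ when this holds in both directions. Estimates may depend on $N_0,U,V$, but not on $J$ or on the outcome. Thus
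\[
\kappa_{j+2}\approx\kappa,\qquad D\approx\kappa^{9.6-d},\qquad m\approx\kappa^{11.8-d},\qquad \kappa_{j+1}=o(\kappa_j),\qquad j\delta=o(\tau),
\]
and on bounded sets
\begin{equation}\label{eq:tail}
\sum_{i>j}|\psi_i|=O(a_{j+1})=o(\tau).
\end{equation}

Cut $U$ into {\em cells} by a cubical grid of side $\kappa_{j+2}$, and mark a point $z_C$ in each cell $C$. There are $\asymp\kappa_{j+2}^{-d}$ cells. As $q$ ranges over one cell, the directions of $q$ and of $q-b$, for fixed $b\in V$, vary by $o(\kappa_{j+1})$.

Choose $\delta$-nets $U^*\subset U$ and $V^*\subset V$ of size $O(\delta^{-d})$. A {\em list} is a sequence $B$ of at most $k$ points of $V^*$. An entry $b$ of $B$ is {\em exposed} from $q$ if $\angle(q-b,q-b')>20\kappa$ for every other entry $b'$. We think of a pair $(q,t)\in U^*\times\delta\Z$ as a sphere with center $q$ and radius $t$, and call it {\em deficient} for $B$ if
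\begin{itemize}
\item[(i)] at least $D$ entries $b$ exposed from $q$ satisfy $|N_{j-1}(q-b)-t|\leq3\tau$, but
\item[(ii)] no entry $b$ satisfies $|N_{J-1}(q-b)-t|\leq\delta$.
\end{itemize}
A {\em ladder} in a cell is a sequence of $m$ deficient spheres $(q_r,t_r)$, centered in that cell, such that
\begin{equation}\label{eq:ladder}
|q_r-q_{r'}|+|t_r-t_{r'}|\geq j\delta\,|r-r'|\qquad\text{for all }r,r'.
\end{equation}

\begin{lem}\label{le:ladder}
With probability at least $1-e^{-k}$, for every list $B$ at most $\kappa^{0.2-d}$ cells contain a ladder.
\end{lem}

The second moment computation below is modeled on Kaufman's proof of the projection theorem \cite{Ka}. Sampling in order to make a union bound affordable, here and in Lemma~\ref{le:triangles}, follows Alon's treatment of random Cayley graphs \cite{Al}; see also \cite{AP}.

\begin{proof}
Condition on all levels except the $j$th. Then (i) and \eqref{eq:ladder} are deterministic conditions. For a sphere satisfying (i), call the first $D$ entries as in (i) {\em designated}.

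Given a list $B$ and cells $C_1,\ldots,C_L$ with marked points $z_1,\ldots,z_L$, call a pair $(i,b)$ {\em isolated} if $\angle(z_i-b,z_{i'}-b')>10\kappa$ for all $(i',b')\neq(i,b)$. A {\em witness} consists of $B$, the cells $C_i$, and for each $i$ a sequence of $m$ spheres $(q_{ir},t_{ir})$ centered in $C_i$ and satisfying (i) and \eqref{eq:ladder}, such that the set
\[
\mathcal T=\{(i,r,b):\ b\text{ is designated for }(q_{ir},t_{ir})\text{ and }(i,b)\text{ is isolated}\}
\]
has at least $LmD/2$ elements. Condition (i) forces $t=O(1)$, so the logarithm of the number of witnesses is
\begin{equation}\label{eq:entropy}
O\big((k+Lm)\log(1/\kappa)\big)\lessapprox\kappa^{6.6-d}.
\end{equation}

Suppose that for some $B$ more than $\kappa^{0.2-d}$ cells contain a ladder. Fix a ladder in each, and draw $C_1,\ldots,C_L$ independently and uniformly from these cells. Condition on $C_i$, and let $b$ be designated for one of its spheres. Since $b$ is exposed, no pair $(i,b')$ prevents $(i,b)$ from being isolated. For $i'\neq i$ and a given $b'$, the number of cells $C$ with $\angle(z_i-b,z_C-b')\leq10\kappa$ is $\lessapprox\kappa^{-1}$. So $(i,b)$ fails to be isolated with probability
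\[
\lessapprox Lk\cdot\kappa^{-1}\cdot\kappa^{d-0.2}\approx\kappa^{0.2}.
\]
Some choice of the cells therefore gives a witness, all of whose spheres satisfy (ii).

Now fix a witness. We bound the probability that its spheres all satisfy (ii). For $(i,r,b)\in\mathcal T$, let $H_{irb}$ be the event that $|N_{J-1}(q_{ir}-b)-t_{ir}|\leq\delta$. For each isolated pair $(i,b)$, let $Y_{ib}$ count the events $H_{irb}$ which occur. This variable depends only on those $\omega_\theta$, $\theta\in\Theta_j$, with $\angle(\theta,z_i-b)<4\kappa$. By isolation, the $Y_{ib}$ are independent. For a given $(i,b)$, choose $\theta\in\Theta_j$ with $\angle(\theta,z_i-b)\leq\kappa$, so that $\chi_\theta$ is identically $1$ or identically $-1$ on $C_i-b$. Put $\eps=\delta/a$.

We claim that $\Pr(H_{irb})\asymp\eps$. With $v=q_{ir}-b$, condition (i) and \eqref{eq:tail} give
\[
N_{J-1}(v)-t_{ir}=\psi_j(v)+\xi,
\]
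where $\xi$ is deterministic and $|\xi|\leq4\tau=o(a)$. Once the other variables are fixed, $H_{irb}$ says that $\omega_\theta$ lies in a slab of width $\asymp\eps$ normal to $T_\theta v$. This gives the upper bound. With probability $\gg1$, the $O(1)$ other terms of $\psi_j(v)$ have total size at most $a|v|/4$. The slab then passes within $1/2$ of the origin, which gives the lower bound. Hence
\begin{equation}\label{eq:first}
\sum\E Y_{ib}\gg LmD\eps .
\end{equation}

Next take $r\neq r'$, and write $q=q_{ir}$, $q'=q_{ir'}$, $v=q-b$, $v'=q'-b$. If $H_{irb}$ and $H_{ir'b}$ can both occur, then $|t_{ir}-t_{ir'}|\leq2\delta+O(|q-q'|)$, so \eqref{eq:ladder} forces $|q-q'|\geq\delta|r-r'|$. If also $\angle(v,q-q')\geq\kappa$, then
\[
|T_\theta v\wedge T_\theta v'|\geq\kappa^{-1}|v\wedge(q'-q)|\gg\delta|r-r'|,
\]
because the two smallest singular values of $T_\theta$ are $1$ and $\kappa^{-1}$. The joint density of $\omega_\theta\cdot T_\theta v$ and $\omega_\theta\cdot T_\theta v'$ is $O(|T_\theta v\wedge T_\theta v'|^{-1})$, so
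\[
\Pr(H_{irb}\cap H_{ir'b})\ll\frac{\eps^2}{\delta|r-r'|}=\frac{\eps}{a|r-r'|}.
\]
For given $i,r,r'$ the angle condition fails for at most one $b$ exposed from $q$. For that $b$ we use the bound $O(\eps)$. Since $m\leq D$, we get
\begin{equation}\label{eq:second}
\sum\E Y_{ib}^2\ll Lm\Big(D\eps+\frac{D\eps\log m}{a}+m\eps\Big)\lessapprox\frac{LmD\eps}{a}.
\end{equation}
By \eqref{eq:first}, \eqref{eq:second} and Cauchy--Schwarz,
\[
\sum\Pr(Y_{ib}>0)\geq\frac{(\sum\E Y_{ib})^2}{\sum\E Y_{ib}^2}\gtrapprox LmD\delta\approx\kappa^{6.4-d}.
\]
If all the spheres satisfy (ii) then all the $Y_{ib}$ vanish. By independence, this has probability at most $\exp(-\kappa^{6.4-d+o(1)})$. A union bound over witnesses, using \eqref{eq:entropy}, finishes the proof.
\end{proof}

We now randomize the other leg of the triangle, using level $j+1$. Define
\[
F_J(q,b)=N_{J-1}(q-b)-N_J(q),
\]
and define $F_j$ by the same formula. Fix a real number $\sigma$ with $|\sigma|\leq j\delta$. Call $q\in U^*$ {\em bad} for a list $B$ if at least $D$ entries $b$ exposed from $q$ satisfy $|F_j(q,b)|\leq2\tau$, but no entry satisfies $|F_J(q,b)-\sigma|\leq2\delta$.

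\begin{lem}\label{le:bad}
With probability at least $1-2e^{-k}$, for every list $B$ the proportion of cells containing a bad point is at most $3/j^2$.
\end{lem}

\begin{proof}
Let $\eta$ be the collection of those $\omega_\phi$, $\phi\in\Theta_{j+1}$, for which $\chi_\phi$ is not identically zero on $U$. By admissibility, these $\chi_\phi$ vanish on $U-V$ when $j$ is large. So deficiency does not depend on $\eta$. Condition on all variables outside $\eta$, assume the conclusion of Lemma~\ref{le:ladder}, and fix $B$.

If $q$ is bad and $t\in\delta\Z$ is nearest to $N_J(q)+\sigma$, then $(q,t)$ is deficient. Indeed, (ii) is immediate, and (i) holds because $t=N_j(q)+o(\tau)$ by \eqref{eq:tail}.

We claim that if a cell $C$ contains a bad point with probability greater than $j^{-2}$, then it contains a ladder. Choose $\phi\in\Theta_{j+1}$ with $\angle(\phi,z_C)\leq\kappa_{j+1}$. By Fubini's theorem we can fix the rest of $\eta$, and a line $\omega_\phi=\omega+s\phi$, so that $C$ contains a bad point for a set of $s$ of measure $\gg j^{-2}$. In this set choose $s_1<\cdots<s_m$ with gaps $\gg1/(j^2m)$. Let $N^{(r)}$ be the norm $N_J$ when $s=s_r$, let $q_r\in C$ be a corresponding bad point, and let $(q_r,t_r)$ be its deficient sphere. Then
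\[
|N^{(r)}(q_r)-N^{(r')}(q_r)|=a_{j+1}\,|s_r-s_{r'}|\,|\phi\cdot q_r|\gg j^2\delta\,|r-r'|.
\]
The left side is at most $|t_r-t_{r'}|+\delta+O(|q_r-q_{r'}|)$. This gives \eqref{eq:ladder} for large $j$, and proves the claim.

Let $Z$ be the proportion of cells containing a bad point. We have shown that $\E Z\leq j^{-2}+\kappa^{0.2-o(1)}\leq2j^{-2}$. McDiarmid's inequality \cite{McD} says that if $Z$ is a function of independent variables, and changing the $i$th changes $Z$ by at most $c_i$, then $\Pr(Z\geq\E Z+t)\leq\exp(-2t^2/\sum c_i^2)$. Here there are $\lessapprox\kappa^{1-d}$ variables. Each affects $\lessapprox\kappa^{-1}$ cells, so $c_i\lessapprox\kappa^{d-1}$. Therefore
\[
\Pr(Z>3j^{-2})\leq\exp(-\kappa^{1-d+o(1)}).
\]
There are at most $\exp(\kappa^{6.6-d-o(1)})$ lists, so a union bound applies.
\end{proof}

\subsection*{Nearly isosceles triangles}

By a {\em proper triangle} we mean three non-collinear points $q_0,p_0,b_0\in\Omega$, with $q_0$ and $b_0$ in the interior, such that $N(q_0-p_0)=N(q_0-b_0)$. Iterating Lemma~\ref{le:bad} gives the following Ramsey-type statement. It is the only consequence of randomness that we will need.

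\begin{lem}\label{le:triangles}
Almost surely, for every proper triangle, every $\rho>0$ and every integer $K$, there is a $\rho'\in(0,\rho]$ such that the following holds for all small $\alpha$. Let $x$ be $\alpha$-dense and colored with $K$ colors. Then there are two sets $Q,S\subset x$, each monochromatic, lying within $\rho$ of $q_0$ and $b_0$ respectively, such that for every $p$ within $\rho'$ of $p_0$ the function
\[
(q,b)\mapsto N(q-b)-N(q-p)
\]
on $Q\times S$ takes a value in $(0,\alpha^{d-10}]$ and a value in $[-\alpha^{d-10},0)$.
\end{lem}

\begin{proof}
For large $j$, let $j^-$ be the least positive $i$ with $i\delta_i\leq\tau_j$. Then $j^-\to\infty$ and $\kappa_{j^-}^{\,d-9.8}=\kappa_j^{2+o(1)}$. In particular $j^-<j$. Since $d\geq17$, we have $2(d-6.6)/(d-9.8)<3$, and so for large $j$
\begin{equation}\label{eq:chain}
1/(4k_{j^-})\geq\kappa_j^3 .
\end{equation}
By the Borel--Cantelli lemma, almost surely the following is true for every admissible pair of balls with rational centers and radii. For all large $j$, the conclusion of Lemma~\ref{le:bad} holds with each of the parameter triples
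\begin{equation}\label{eq:triples}
(j^-,\,j,\,0),\qquad(j,\,\infty,\,j\delta_j),\qquad(j,\,\infty,\,-j\delta_j)
\end{equation}
in place of $(j,J,\sigma)$. Fix such an outcome.

Since the triangle is not degenerate, there are rational admissible balls $U,V$ containing $q_0-p_0$ and $b_0-p_0$ in their interiors. Decrease $\rho$ so that they contain the $2\rho$-neighborhoods of these points, and so that $\Omega$ contains the $\rho$-neighborhoods of $q_0$ and $b_0$. A maximal $\alpha$-separated subset of $x$ is $2\alpha$-dense. Let $S_0$ consist of its points within $\rho$ of $b_0$, and $Q_0$ of its points within $c\rho$ of $q_0$, where $c$ is a small constant. Both sets have $\asymp\alpha^{-d}$ elements.

Let $j_1$ be a large constant. The implied constants below may depend on $\rho$ and $K$, but not on $j_1$. Choose $j_2\geq j_1$ so that $j_1\leq j^-<j$ whenever $j>j_2$. Let $j^*$ be the largest $j$ with $\kappa_{j+2}\geq\alpha$, so that $\kappa_{j^*}=\alpha^{1+o(1)}$. Starting from $j^*$, apply $j\mapsto j^-$ until reaching a level $j_*\in[j_1,j_2]$. We will work back up this chain of levels.

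{\em The first level.} Write $F^p_J(q,b)=F_J(q-p,b-p)$. If $c$ is small and $j_1$ is large, then for each $q\in Q_0$ the sphere $\{b:F^{p_0}_{j_*}(q,b)=0\}$ passes within $\rho/2$ of $b_0$. The points within $3\rho/4$ of $b_0$ at which $|F^{p_0}_{j_*}(q,\cdot)|\leq\tau_{j_*}/3$ therefore have volume $\gg\tau_{j_*}$. For small $\alpha$, it follows that $|F^{p_0}_{j_*}(q,b)|\leq\tau_{j_*}/2$ for $\gg\tau_{j_*}|S_0|$ points $b\in S_0$. Since $\tau_j/\kappa_j^3\to\infty$, at least $\kappa_{j_*}^3|S_0|$ of these have the same color. Sort the points $q$ by this color and by their own color. We obtain monochromatic sets $Q\subset Q_0$ and $S\subset S_0$, with $|Q|\geq|Q_0|/K^2$, such that $S$ serves for every $q\in Q$.

Let $\rho'$ be a small multiple of $\tau_{j_2}$, and fix $p$ within $\rho'$ of $p_0$. Call $q\in Q$ {\em $j$-rich} if $|F^p_j(q,b)|\leq\tau_j$ for at least $\kappa_j^3|S_0|$ points $b\in S$. Every point of $Q$ is $j_*$-rich.

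{\em The step.} Suppose that $j_1\leq j\leq j^*$, and that the conclusion of Lemma~\ref{le:bad} holds for $(j,J,\sigma)$. We claim that, for a suitable constant $C_0$, all but $O(j^{-2}\alpha^{-d})$ of the $j$-rich points $q$ satisfy
\begin{equation}\label{eq:step}
|F^p_J(q,b)-\sigma|\leq C_0\delta_j\quad\text{for at least }|S_0|/(4k_j)\text{ points }b\in S.
\end{equation}
Draw $k=k_j$ independent uniform points of $S_0$. Keep those in $S$, subtract $p$, and round them to $V^*$, obtaining a list $B$. For $q\in Q$, let $q^*\in U^*$ be a rounding of $q-p$. Rounding changes $F_j$ and $F_J$ by $O(\delta)$.

Let $q$ be $j$-rich and fail \eqref{eq:step}. By Chebyshev's inequality, with probability $1-o(1)$ at least $\kappa^3k/2$ entries of $B$ satisfy $|F_j(q^*,b)|\leq2\tau$. Since $S_0$ is $\alpha$-separated and $\kappa\geq\alpha$, only a fraction $O(\kappa^{d-1})$ of $S_0$ lies within $O(\kappa)$ of any line. So the expected number of entries not exposed from $q^*$ is $O(k^2\kappa^{d-1})=o(D)$. Finally, with probability at least $3/4$, no point that we kept satisfies the inequality in \eqref{eq:step}. If $C_0$ is large enough to absorb the rounding, we conclude that $q^*$ is bad for $B$ with probability at least $1/2$.

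On the other hand, each cell contains $q^*$ for $O((\kappa_{j+2}/\alpha)^d)$ points $q$. So for every $B$ only $O(j^{-2}\alpha^{-d})$ points $q$ have $q^*$ bad. Averaging over $B$ proves the claim.

{\em Conclusion.} Apply the claim to the triples $(j^-,j,0)$ along the chain. We may assume $j_1>C_0$, so that $C_0\delta_{j^-}\leq\tau_j$. By \eqref{eq:chain}, the conclusion \eqref{eq:step} at level $j^-$ then implies that $q$ is $j$-rich. At the top of the chain, apply the claim to the other two triples in \eqref{eq:triples}, with $j=j^*$. The total number of points lost is $O(\alpha^{-d}\sum_{j\geq j_1}j^{-2})$, which is less than $|Q|$ if $j_1$ is large. For a surviving $q$ and either sign, there is a $b\in S$ with
\[
0<\pm F^p_\infty(q,b)\leq2j^*\delta_{j^*}=\alpha^{d-9.8+o(1)}\leq\alpha^{d-10}.\qedhere
\]
\end{proof}

\subsection*{From triangles to rates}

The rest of the argument is deterministic. We need two qualitative rigidity statements, valid for any curved norm. In the Euclidean case the first is due to Arias-Castro, following \cite{KvL}. The chain of points in its proof comes from \cite[Lemma 4]{AC}.

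\begin{lem}\label{le:rigid}
Let $N$ be a curved norm on $\R^d$.
\begin{itemize}
\item[(a)] $E_N(\alpha)\to0$ as $\alpha\to0$.
\item[(b)] Let $u:\Omega\to\R^d$ be continuous, and put $e(q,p)=\nabla N(q-p)\cdot(u(q)-u(p))$. Suppose $e(q_0,p_0)=e(q_0,b_0)$ for every proper triangle. Then $u(z)=\Lambda z+u(0)$, where $\Lambda$ is linear and $\exp(s\Lambda)$ is a similarity for all real $s$.
\end{itemize}
\end{lem}

\begin{proof}
Both parts use the following observation. Let $G$ be a symmetric function on pairs of distinct interior points of $\Omega$, such that $G(q,p)=G(q,b)$ whenever $N(q-p)=N(q-b)$. Then there is a function $g$ with
\begin{equation}\label{eq:g}
G(q,p)=g(N(q-p))
\end{equation}
whenever the closed $N$-ball about $q$ through $p$ lies in the interior of $\Omega$. Indeed, the centers of such balls of radius $r$ form a convex set. The $r$-spheres about two nearby centers $q,q'$ meet at some point $z$, and $G(q,z)=G(q',z)$. So the value of $G(q,\cdot)$ on the $r$-sphere about $q$ is locally constant in $q$, hence constant.

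(a) Take a sequence of weakly isotonic pairs $x,y$, with $x$ being $\alpha$-dense and $\alpha\to0$. Normalize each $y$ to contain $0$ and have diameter $1$. Along a subsequence, the sets $\{(x_i,y_i)\}$ converge in Hausdorff distance to a compact set $\Gamma$ which projects onto $\Omega$. For $(q,q'),(p,p'),(b,b')\in\Gamma$ we have
\begin{equation}\label{eq:mono}
N(q-p)<N(q-b)\ \Longrightarrow\ N(q'-p')\leq N(q'-b').
\end{equation}
Suppose $(z_0,z_0'),(z_0,w)\in\Gamma$, and let $\xi=N(z_0'-w)$. Choose $z_1,\ldots,z_M$ in order along a segment in $\Omega$ starting at $z_0$, with strictly increasing gaps, and choose $(z_i,z_i')\in\Gamma$. By \eqref{eq:mono} we have $N(z_1'-z_0')\geq\xi$, and $N(z_i'-z_l')\geq N(z_i'-z_{i-1}')$ whenever $i\geq1$ and $l\neq i$. By induction the $z_i'$ are $\xi$-separated. Since $M$ is arbitrary, $\xi=0$. Thus $\Gamma$ is the graph of a continuous, nonconstant function $f$.

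If $N(q-p)=N(q-b)$, we may apply \eqref{eq:mono} after moving either $p$ or $b$ slightly towards $q$. It follows that \eqref{eq:g} applies to $G(q,p)=N(f(q)-f(p))$. The resulting $g$ is nondecreasing. It is positive, since otherwise $f$ would be locally constant. Let $\lambda=\liminf_{s\to0}g(s)/s$. Subdividing a segment gives $g(r)\leq\lceil r/s\rceil g(s)$, and hence $g(r)\leq\lambda r$.

Near the center of the cube $f$ is injective. By invariance of domain, it has a continuous local inverse defined on a ball. The pointwise Lipschitz constant of this inverse, measured in $N$, is everywhere at most $1/\lambda$. So the inverse is $(1/\lambda)$-Lipschitz, which shows that $\lambda$ is finite and $g(r)=\lambda r$ for small $r$. By strict convexity $f$ locally preserves midpoints. It is therefore affine, and hence a similarity. Finally, $d_\infty(x,f^{-1}y)\to0$ along our subsequence, which proves (a).

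(b) The function $e$ is symmetric, and by continuity the hypothesis extends to collinear isosceles triples of interior points. So \eqref{eq:g} applies to $e$. Since $\nabla N$ is constant on rays, $e$ is additive along segments. Thus $g$ is additive and continuous, and subdividing segments gives $e(q,p)=\lambda N(q-p)$ for some $\lambda$ and all interior $q,p$. By Euler's identity, $w(z)=u(z)-\lambda z$ satisfies
\[
\nabla N(v)\cdot\big(w(z+v)-w(z)\big)=0 .
\]
Suppose first that $w$ is smooth. Its derivative $W$ at any point satisfies $\nabla N(v)\cdot Wv=0$ for all $v\neq0$, so $\exp(sW)$ is an isometry of $N$. The linear isometries of $N$ form a compact group, so in suitable coordinates they are all orthogonal. In these coordinates $\partial_iw_l=-\partial_lw_i$, which forces all second derivatives of $w$ to vanish. In general, the displayed identity passes to mollifications of $w$ on smaller cubes. These are affine, so $w$ is affine, and the smooth case applies. Take $\Lambda=W+\lambda I$.
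\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:precise}]
Let $N$ satisfy Lemma~\ref{le:triangles}, and suppose that the bound fails. Then there is a sequence of weakly isotonic pairs $x,y$, with $x$ being $\alpha$-dense, along which $\alpha\to0$ and $\inf_Ad_\infty(x,Ay)/\alpha^{d-10}\to\infty$. After applying a similarity to $y$, we may assume that
\begin{equation}\label{eq:nearopt}
h:=d_\infty(x,y)\leq2\inf_Ad_\infty(x,Ay).
\end{equation}
By Lemma~\ref{le:rigid}(a), $h\to0$. Write $y_i=x_i+hu_i$, so that $|u_i|\leq1$. Along a subsequence, the sets $\{(x_i,u_i)\}$ converge to a compact set $\Gamma$ which projects onto $\Omega$.

Fix a proper triangle and a small $\rho$. Partition the unit ball into finitely many sets of diameter at most $\rho$, and color $x_i$ by the part containing $u_i$. Let $Q,S$ be given by Lemma~\ref{le:triangles}, and let $u_Q,u_S$ be values of $u_i$ taken on these sets. Let $p=x_i$ lie within $\rho'$ of $p_0$, and let $(q,b)\in Q\times S$. On passing from $x$ to $y$, the quantity $N(q-b)-N(q-p)$ changes by $h(\Delta_i+O(\rho+h))$, where
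\[
\Delta_i=\nabla N(q_0-b_0)\cdot(u_Q-u_S)-\nabla N(q_0-p_0)\cdot(u_Q-u_i)
\]
and the implied constant depends only on $N$ and the triangle. The quantity cannot change sign. Using both values supplied by Lemma~\ref{le:triangles}, we get
\[
|\Delta_i|\leq O(\rho+h)+\alpha^{d-10}/h .
\]
Let $\alpha\to0$ and then $\rho\to0$, passing to subsequences. By compactness there are points $(q_0,w_Q)$ and $(b_0,w_S)$ of $\Gamma$ such that
\begin{equation}\label{eq:linear}
\nabla N(q_0-b_0)\cdot(w_Q-w_S)=\nabla N(q_0-p_0)\cdot(w_Q-w)\qquad\text{for every }(p_0,w)\in\Gamma .
\end{equation}

Now let $p_0$ be any point of $\Omega$, and let $(p_0,w),(p_0,w')\in\Gamma$. Suppose $q_0\neq p_0$ and $2q_0-p_0$ is an interior point. Then $q_0$ is the apex of a proper triangle containing $p_0$: take $b_0$ near $2q_0-p_0$ on the sphere about $q_0$. So \eqref{eq:linear} gives $\nabla N(q_0-p_0)\cdot(w-w')=0$ for an open set of $q_0$. If $w\neq w'$, this makes $N$ constant on a segment, contrary to strict convexity.

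Thus $\Gamma$ is the graph of a continuous function $u$, and \eqref{eq:linear} is the hypothesis of Lemma~\ref{le:rigid}(b). Hence $u_i=\Lambda x_i+u(0)+o(1)$, uniformly in $i$. The similarity $Az=\exp(-h\Lambda)z-hu(0)$ then satisfies $d_\infty(x,Ay)=o(h)$, contradicting \eqref{eq:nearopt}.
\end{proof}

\section{Lower bounds: proofs of Propositions~\ref{pr:every} and \ref{pr:grid}}

In both constructions only one point moves, and we first check that no similarity can undo such a move. Suppose $x,y\subset\Omega$ differ only in their first entry, and that their common points are $\alpha$-dense with $\alpha$ small. Let $h=d_\infty(x,Ay)$. The affine map $A-I$ has size at most $h$ at $d+1$ common points lying near the vertices of a fixed simplex. It is therefore $O(h)$ on all of $\Omega$, and
\[
|x_1-y_1|\leq|x_1-Ay_1|+|Ay_1-y_1|=O(h).
\]
So if $x$ and $y$ are weakly isotonic, then $E_N(\alpha)\gg|x_1-y_1|$. From now on let $M=\lceil2\sqrt d/\alpha\rceil$.

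\medskip

We begin with Proposition~\ref{pr:every}. Divide $\Omega$ into $M^d$ cubes of side $1/M$, and choose a uniformly random point $z_i$ in each, independently. Let $\beta=cM^{-d-1}$. For $i\neq l$, let $\mathcal B_{il}$ be the event that $N(z_l)$ or $N(z_l-z_i)$ is within $2\beta$ of $N(z_i)$.

Given $z_i$, this event confines $z_l$ to two spherical shells of thickness $4\beta$. The part of a convex surface inside a cube has area at most that of the boundary of the cube. By the coarea formula, each shell meets the cube of $z_l$ in volume $O(\beta M^{1-d})$. Hence $\Pr(\mathcal B_{il})=O(\beta M)=O(cM^{-d})$.

The Lov\'asz local lemma \cite[Chapter 5]{AS} says that finitely many events of probability at most $P$, each independent of the collection of all but at most $R$ of the others, can be avoided simultaneously if $eP(R+1)\leq1$. Here $R\leq4M^d$. So for small $c$ we can choose the $z_i$ so that no $\mathcal B_{il}$ occurs.

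Let $x$ consist of the origin and the $z_i$. Obtain $y$ by moving the origin to a point of $\Omega$ of norm $\beta$, distinct from the $z_i$. No distance changes by more than $\beta$. In every comparison among three distinct points which involves the origin, the two distances differ by more than $2\beta$. So $x$ and $y$ are weakly isotonic, and $E_N(\alpha)\gg\beta\gg\alpha^{d+1}$.

\medskip

For Proposition~\ref{pr:grid}, take the grid $\{0,1,\ldots,M\}^d$ and replace the origin by $(t,0,\ldots,0)$, where $0<t<1$. In the $\ell^p$ norm, the $p$th power of each distance is a polynomial in $t$ of degree at most $p$. Its coefficients are integers, and all but the constant term are $O(M^{p-1})$. The same is true of the difference of two such polynomials. Either this difference is identically zero, or its lowest nonzero term outweighs all the others for $0<t\leq t_0$, where $t_0=cM^{1-p}$.

Every triplet comparison is therefore constant for $t\in(0,t_0]$. Take $t=t_0$ and $t=t_0/2$, and scale by $1/M$. We get two weakly isotonic subsets of $\Omega$ in which one point has moved by $cM^{-p}/2\gg\alpha^p$.

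If the unit ball is a rational polytope, then a multiple of $N$ is the maximum of finitely many linear forms with integer coefficients. For $0<t\leq c$, each distance in this multiple of $N$ is an affine function of $t$ with integer coefficients and bounded slope. The argument above then applies with $p=1$.

\section{Further questions}

For $d\geq17$ the best exponent lies between $d-10$ and $d+1$. We have not optimized the constants $10$ and $17$, and we expect the true exponent to be $d$. Our argument gives no rate for $d\leq16$. It also does not determine the Euclidean exponent, which Proposition~\ref{pr:grid} only bounds.

The norms of Proposition~\ref{pr:main} are random, and it would be good to have an explicit example. The grid construction uses the integrality of $p$ in an essential way, which suggests a candidate.

\begin{prob}
Fix an irrational $p>1$, and let $N$ be the $\ell^p$ norm on $\R^d$. Is $E_N(\alpha)=O(\alpha^{\gamma_d})$ for some exponents $\gamma_d$ tending to infinity with $d$?
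\end{prob}

\end{document}
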